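# The direction of the error in inverse-free Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract** Blanchard and Chamberland found a factor $3n$ in the error of Newton's method without division. We ask what becomes of this law for systems. Our answer concerns regular orbits, on which the matrix propagating the error is asymptotically a multiple of a rank-one projection and $|e_{n+1}|/|e_n|^2\to\infty$. Along them the direction of the error follows a differential equation determined by the second derivative at the zero. We prove regularity for open sets of initial states under a trapping condition, and for monotone starts in a class of convex systems. In that class the $3n$ law holds for planar and gradient systems. In every dimension $N\ge3$ it fails for an open set of functions, each on an open set of initial states. Moreover, every bounded solution of a quadratic differential equation, for instance the Lorenz system, is traced in logarithmic time by the error direction of some orbit of a quadratic map.

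**Keywords** Inverse-free Newton's method, Ulm's method, asymptotic error, quadratic vector field.

**MSC(2010)** 65H10, 65Q30, 37N30.

## 1. Introduction

Blanchard and Chamberland [4] removed the division from scalar Newton's method by updating an approximate reciprocal of the derivative together with the iterate. They found an unusual law for the error $e_n=x_n-x^*$ at a simple root:
$$e_{n+1}\sim 3n\,\frac{f''(x^*)}{2f'(x^*)}\,e_n^2. \tag{1.1}$$
Massalski and Nockowska-Rosiak [8] studied the corresponding recurrence for systems,
$$\begin{cases}Y_{n+1}=Y_n(2I-f'(x_n)Y_n),\\ x_{n+1}=x_n-Y_{n+1}f(x_n),\end{cases} \tag{1.2}$$
and bounded its errors by a quadratically convergent sequence. Such a bound detects neither the factor $3n$ nor the direction of the error. We ask: *from which direction do the iterates approach the zero, and what becomes of the factor $3n$?*

Throughout, $f:\mathbb R^N\to\mathbb R^N$ is $C^2$, $f(x^*)=0$, and $A=f'(x^*)$ is invertible. Put
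$$B(h,k)=\tfrac12A^{-1}f''(x^*)(h,k),\qquad v_n=\frac{e_n}{|e_n|},\qquad q_n=\frac{|e_{n+1}|}{|e_n|^2},$$
where $|\cdot|$ is a Euclidean norm. Classical Newton's method satisfies $e_{n+1}=B(e_n,e_n)+o(|e_n|^2)$. The natural extension of Eq. (1.1) is therefore
$$e_{n+1}=3n\,B(e_n,e_n)+o(|e_{n+1}|), \tag{1.3}$$
which we call the *$3n$ law*. For Eq. (1.2) we have exactly
$$e_{n+1}=T_ne_n,\qquad T_n=I-Y_{n+1}M_n,\qquad M_n=\int_0^1f'(x^*+te_n)\,dt.$$
The matrix $T_n$ is approximately squared in each step. As in the power method, this favours a single eigenvalue, which suggests the following notion.

**Definition 1.1.** An orbit of Eq. (1.2) is *regular* if it converges to $(x^*,A^{-1})$, all $e_n$ are nonzero, $q_n\to\infty$, and $T_n=c_n(E_n+o(1))$, where $c_n>0$ and $(E_n)$ is a bounded sequence of projections onto the lines $\mathbb Re_n$.

We show that along every regular orbit the directions $v_n$ follow the equation
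$$\frac{dv}{d\tau}=V(v):=2\big(B(v,v)-\langle B(v,v),v\rangle v\big) \tag{1.4}$$
on the unit sphere, with time steps $1/q_n$ (Theorem 2.1). When $q_n\asymp n$, meaning that $q_n/n$ stays between two positive constants, the $3n$ law holds exactly when $V(v_n)\to0$.

In the applications regularity is proved rather than assumed. Say that $B$ is of *gradient type* if $\langle B(h,k),m\rangle$ is symmetric in $h,k,m$ for some inner product. This holds when $f$ is a gradient and $A$ is positive definite, with $\langle h,k\rangle=k^TAh$.

- If $B\ne0$ is of gradient type, the law holds on an open set of initial states (Theorem 3.1).
- For convex inverse-positive systems satisfying a strictness condition, monotone starts give regular orbits with $q_n\asymp n$ (Theorem 3.2). The Broyden experiment of [8] obeys the law in every dimension (Corollary 3.1).
- Every bounded solution of a quadratic differential equation is traced by the error direction for some quadratic $f$ and some start with $Y_1=f'(x_1)^{-1}$ (Theorem 4.1).
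- For $N\ge3$ the law can fail in a way that survives perturbation of both the function and the initial state (Theorem 4.2).

The recurrence goes back to Ulm [14] and Hald [7], and is related to a method of Moser [10]. Its convergence and upper bounds for its error are treated in [5, 7, 8, 12, 14]. We know of no asymptotic formula for the error other than the scalar one in [4], which our proofs do not use.

The mechanism resembles that of maps tangent to the identity, whose orbits are guided by homogeneous vector fields [1, 6] and may converge without a limiting direction [2]. Here the fixed point is superattracting, and the slow motion appears only after rescaling. We compare sequences with flows in the manner of the asymptotic pseudotrajectories of Benaïm and Hirsch [3].

Section 2 derives the differential equation and a criterion for regularity. Section 3 treats systems that obey the law, and Section 4 treats systems that violate it.

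## 2. A differential equation for the direction of the error

Regularity, the relation $q_n\asymp n$, the $3n$ law and the condition $V(v_n)\to0$ do not depend on the inner product. We may therefore choose it freely, and we use orthonormal coordinates.

Write $L_h=B(h,\cdot)$, $A_n=f'(x_n)$ and $R_n=I-Y_nA_n$. Then $Y_{n+1}=(I+R_n)Y_n$ and $I-Y_{n+1}A_n=R_n^2$. Hence
$$\begin{aligned}T_n&=R_n^2+Y_{n+1}(A_n-M_n),\\ R_{n+1}&=R_n^2+Y_{n+1}(A_n-A_{n+1})=T_n+Y_{n+1}(M_n-A_{n+1}).\end{aligned} \tag{2.1}$$
Let $\omega(r)=\max_{|x-x^*|\le r}\|f''(x)-f''(x^*)\|$, and put
$$\mu_n=|e_n|+\|T_n\|,\qquad \eta_n=\mu_n+\omega(\mu_n).$$

**Lemma 2.1.** *If $\mu_n$ is sufficiently small, then $Y_{n+1}=A^{-1}+O(\mu_n)$ and $\mu_{n+1}\le\mu_n/2$. If also $e_{n+1}\neq0$, then*
$$T_{n+1}=(T_n+|e_n|P_n)^2+|e_{n+1}|Q_n, \tag{2.2}$$
*where $P_n=L_{v_n}+O(\eta_n)$ and $Q_n=L_{v_{n+1}}+O(\eta_n)$.*

**Proof.** We have $Y_{n+1}=(I-T_n)M_n^{-1}=A^{-1}+O(\mu_n)$ and $|e_{n+1}|\le\mu_n|e_n|$. By Eq. (2.1), $R_{n+1}=O(\mu_n)$. Thus $Y_{n+2}=A^{-1}+O(\mu_n)$ and $\mu_{n+1}=O(\mu_n^2)$. Eq. (2.2) holds with
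$$|e_n|P_n=Y_{n+1}(M_n-A_{n+1}),\qquad |e_{n+1}|Q_n=Y_{n+2}(A_{n+1}-M_{n+1}).$$
By Taylor's formula, both $M_k-A$ and $A_k-M_k$ equal $AL_{e_k}+O(|e_k|\omega(|e_k|))$. Together with $A_{n+1}-A=O(\mu_n|e_n|)$, this gives the estimates. □

Whenever $\lambda_n:=v_n^TT_nv_n>0$, define
$$l_n=\frac{v_n^TT_n}{\lambda_n},\qquad J_n=\frac{(I-v_nv_n^T)T_n}{\lambda_n},\qquad s_n=\frac{|e_n|}{\lambda_n}.$$
Here $l_n$ is a row vector, and
$$T_n=\lambda_n(v_nl_n+J_n),\qquad l_nv_n=1,\qquad v_n^TJ_n=0,\qquad q_n=\frac{\sqrt{1+|J_nv_n|^2}}{s_n}. \tag{2.3}$$
An orbit is regular if and only if these quantities are eventually defined, $(l_n)$ is bounded, and $\mu_n,s_n,J_n\to0$.

The pair $\xi_n=(v_n,l_n)$ lies on the manifold $\Sigma=\{(v,l):|v|=1,\ lv=1\}$. For $\xi=(v,l)\in\Sigma$ put
$$b=B(v,v),\qquad \beta=v^Tb,\qquad \alpha=lb,\qquad \Pi=I-vv^T,$$
$$F(\xi)=\big(2\Pi b,\ 2lL_v+(2\beta-4\alpha)l\big),\qquad \kappa(\xi)=5\alpha-2\beta,\qquad H(\xi)=\Pi(bl+L_v).$$
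The field $F$ is tangent to $\Sigma$, and its first component is $V$. Let $\Phi_t$ and $\Psi_t$ be the flows of $F$ and $V$, respectively. Finally, put $\Delta_n=J_n-s_nH(\xi_n)$.

**Lemma 2.2.** *For every compact $K\subset\Sigma$ there are $\delta,C>0$ with the following property. If $\lambda_n>0$, $\xi_n\in K$ and $s_n+\|\Delta_n\|+\eta_n\le\delta$, then $e_{n+1}\ne0$, $\lambda_{n+1}>0$, and*
$$\|\Delta_{n+1}\|\le C(\|\Delta_n\|^2+s_n^2+s_n\eta_n), \tag{2.4}$$
$$|\xi_{n+1}-\xi_n-s_nF(\xi_n)|+\Big|\frac{s_n}{s_{n+1}}-1-s_n\kappa(\xi_n)\Big|\le C(\|\Delta_n\|+s_n^2+s_n\eta_n). \tag{2.5}$$

**Proof.** Drop the index $n$, write $+$ for $n+1$, and let $L=L_v$. Let $\equiv$ denote equality up to $O(\|J\|^2+s^2+s\eta)$. This error is also $O(\|\Delta\|^2+s^2+s\eta)$.

With $w=v+Jv$ we have $e_+=\lambda|e|w\neq0$, $|w|\equiv1$ and $v_+\equiv v+Jv$. By Eq. (2.2),
$$U:=T_+/\lambda^2=(vl+J+sP)^2+s|w|Q\equiv v_+(l+lJ+s\,lL)+s(bl+L).$$
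Consequently
$$\Pi_+U\equiv sH(\xi),\qquad v_+^TU\equiv l+lJ+s(lL+\beta l+v^TL). \tag{2.6}$$
Put $a=v_+^TUv_+=1+O(\|J\|+s)$. Then
$$\lambda_+=a\lambda^2,\qquad l_+=v_+^TU/a,\qquad J_+=\Pi_+U/a,\qquad s_+=s|w|/a.$$
Thus $s_+\equiv s$ and $\xi_+=\xi+O(\|J\|+s)$. It follows that
$$J_+\equiv sH(\xi)\equiv s_+H(\xi_+), \tag{2.7}$$
which proves Eq. (2.4).

Next, $Lv=b$ and $l\Pi=l-v^T$ give
$$Hv=2\Pi b,\qquad lH=(\alpha-\beta)l+lL-v^TL.$$
Substitute $J=sH+\Delta$ into $v_+\equiv v+Jv$ and Eq. (2.6). Up to $O(\|\Delta\|+s^2+s\eta)$ we obtain
$$v_+=v+2s\Pi b,\qquad v_+^TU=l+s(\alpha l+2lL),\qquad a=1+3s\alpha+2s(\alpha-\beta)=1+s\kappa.$$
The formulas for $l_+$ and $s_+$ now give Eq. (2.5). □

**Theorem 2.1.** *The following statements hold along every regular orbit.*

*i) $q_{n+1}-q_n=\kappa(\xi_n)+o(1)$. In particular, $q_n=O(n)$ and $\tau_n:=\sum_{k<n}1/q_k\to\infty$.*

*ii) $v_{n+1}=v_n+q_n^{-1}(V(v_n)+o(1))$, and for every $\theta>0$,*
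$$\max\{|v_k-\Psi_{\tau_k-\tau_n}(v_n)|:\ \tau_n\le\tau_k\le\tau_n+\theta\}\to0.$$

*iii) If $q_n\asymp n$, the $3n$ law holds if and only if $V(v_n)\to0$.*

*iv) $V(v_n)\to0$ if $(v_n)$ converges, or if $N\le2$, or if $B$ is of gradient type.*

**Proof.** Eq. (2.5) gives $s_n/s_{n+1}\to1$. By Eq. (2.4), the numbers $d_n=\|\Delta_n\|/s_n$ then satisfy $d_{n+1}\le o(1)d_n+o(1)$, so $d_n\to0$. The right side of Eq. (2.5) is therefore $o(s_n)$. Also $J_n=O(s_n)$, so $q_n=1/s_n+O(s_n)$ by Eq. (2.3). This proves i) and the first part of ii). The second part follows from the discrete Gronwall inequality.

For iii), divide Eq. (1.3) by $|e_{n+1}|$. Since $v_{n+1}-v_n\to0$, the law is equivalent to
$$(3n/q_n)b_n-v_n\to0. \tag{2.8}$$
Applying $\Pi_n$ shows that it implies $V(v_n)\to0$.

Conversely, let $V(v_n)\to0$. Then $\alpha_n-\beta_n=l_n\Pi_nb_n\to0$, so $q_{n+1}-q_n=3\beta_n+o(1)$. By ii), $\beta_{n+1}-\beta_n=o(1/n)$. Hence the increments of $q_n-3n\beta_n$ tend to zero, and $q_n=3n\beta_n+o(n)$. Together with $b_n=\beta_nv_n+o(1)$, this gives Eq. (2.8).

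In iv), a limit of $(v_n)$ is a rest point by ii), and $V=0$ when $N=1$. In the remaining cases $V$ is the gradient of a smooth function $G$ on the sphere. For gradient type, take $G=2\beta/3$. For $N=2$, the angular component $2\det(v,B(v,v))$ of $V$ is odd in $v$, so it has mean zero and a periodic primitive. In both cases
$$G(v_{n+1})-G(v_n)=q_n^{-1}\big(|V(v_n)|^2+o(1)\big).$$
These increments tend to zero. For large $n$ they are positive whenever $G(v_n)$ is near a given regular value of $G$. So each regular value is crossed downwards only finitely often. Regular values are dense by Sard's theorem, hence $G(v_n)$ converges.

If a subsequence of $(v_n)$ tended to a point with $V\ne0$, then by ii) $G$ would increase by a fixed amount during each of the following unit time intervals. This contradicts its convergence. □

We now produce regular orbits. Call a nonempty compact set $K\subset\Sigma$ *trapping* if, for some $\theta>0$, the flow is defined on $K$ up to time $\theta$ and
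$$\Phi_\theta(K)\subset\operatorname{int}K,\qquad \int_0^\theta\kappa(\Phi_t\xi)\,dt>0\quad(\xi\in K). \tag{2.9}$$
These conditions persist under small changes of $B$.

**Theorem 2.2.** *Let $K$ be trapping, and let $K'$ be a compact neighbourhood of $\bigcup_{0\le t\le\theta}\Phi_t(K)$. Suppose that $R=I-YA$ has a simple real eigenvalue $\gamma$, $0<|\gamma|<1$, which is strictly largest in modulus and has spectral projection $vl$ with $(v,l)\in\operatorname{int}K$. Let $lh>0$.*

*Then, for all $(h',Y')$ near $(h,Y)$ and all small $t>0$, the orbit starting at $(x^*+th',Y')$ is regular, $q_n\asymp n$, and $\xi_n\in K'$ for large $n$. In particular, every neighbourhood of $(x^*,A^{-1})$ contains a nonempty open set of such initial states.*

**Proof.** Fix a small $\varepsilon>0$. Call an index $m$ *good* if $\lambda_m>0$, $\xi_m\in K$ and $s_m,\|\Delta_m\|,\eta_m\le\varepsilon$. We first show that one good index implies the conclusions. By Lemma 2.1, $\eta_n$ decreases to zero for $n\ge m$. Put
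$$\sigma_n=\sum_{k=m}^{n-1}s_k,\qquad D=2\exp\max_{\xi\in K,\ 0\le t\le\theta}\Big|\int_0^t\kappa(\Phi_u\xi)\,du\Big|.$$

As long as $\sigma_n<\theta$, $\xi_n\in K'$ and $s_n\le Ds_m$, Eq. (2.4) gives inductively
$$\|\Delta_{n+1}\|\le\tfrac12\|\Delta_n\|+C'\varepsilon s_n\le\varepsilon.$$
So the right sides of Eq. (2.5) have sum $O(\varepsilon)$ over these indices. Gronwall's inequality yields, up to and including the next index,
$$\xi_n=\Phi_{\sigma_n}(\xi_m)+O(\varepsilon),\qquad \log\frac{s_m}{s_n}=\int_0^{\sigma_n}\kappa(\Phi_t\xi_m)\,dt+O(\varepsilon).$$
For small $\varepsilon$ these estimates keep $\xi_n$ in $K'$ and $s_n$ in $[s_m/D,Ds_m]$. They therefore hold up to the first index $m'$ with $\sigma_{m'}\ge\theta$, and $m'-m=O(1/s_m)$.

Since $\sigma_{m'}=\theta+O(\varepsilon)$, Eq. (2.9) shows that $\xi_{m'}\in K$ and $s_{m'}\le rs_m$ for a fixed $r<1$. Thus $m'$ is good. Repeating the argument gives $s_n\to0$, $\Delta_n\to0$ and $\xi_n\in K'$, so the orbit is regular. Summing the geometric bounds on the block lengths gives $n=O(1/s_n)$. With Theorem 2.1 i), this proves $q_n\asymp n$.

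It remains to find a good index. For fixed $m$, Eq. (2.1) shows that, as $(t,h',Y')\to(0,h,Y)$,
$$T_m\to R^{2^m},\qquad e_m/t\to R^{2^m-2}h.$$
As $m\to\infty$, we have $(R/\gamma)^{2^m}\to vl$, and the direction of $R^{2^m-2}h$ tends to $v$. Choose $m$ so large that the limiting values satisfy $\lambda_m>0$, $\xi_m\in\operatorname{int}K$ and $\|J_m\|,\eta_m<\varepsilon$. Since $s_m\to0$ with $t$, this index is good for the stated initial states.

For the last assertion, take $Y=(I-\gamma vl)A^{-1}$ with $\gamma$ small. □

## 3. Systems that obey the $3n$ law

### 3.1. Open sets of initial states

**Theorem 3.1.** *The $3n$ law holds on a nonempty open set of initial states in each of the following cases.*

*i) There is a unit vector $v$ with $B(v,v)=\beta v$ and $\beta>0$, and the other $N-1$ eigenvalues of $L_v$ have real parts less than $\beta/2$. On this set $v_n\to v$ and $q_n\sim3\beta n$.*

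*ii) $B\ne0$ is of gradient type.*

**Proof.** i) Let $l$ be the left eigenvector of $L_v$ for $\beta$ with $lv=1$. Then $F(v,l)=0$ and $\kappa(v,l)=3\beta>0$. The linearization of $F$ on $\Sigma$ is block triangular. Its eigenvalues are $4\nu-2\beta$ and $2\nu-2\beta$, where $\nu$ runs through the other eigenvalues of $L_v$. Hence $(v,l)$ is a sink and a small ball around it is trapping.

We may choose $K'$ so that its projection to the sphere lies in the basin of $v$. For the orbits of Theorem 2.2, part ii) of Theorem 2.1 with large $\theta$ gives $v_n\to v$. Parts i) and iii) give the remaining assertions.

ii) Use the inner product from the definition of gradient type, so that $L_v$ is symmetric. Put $p=l-v^T$. Then $pv=0$, and along $F$,
$$\beta'=6|\Pi b|^2,\qquad \tfrac12(|p|^2)'=2pL_vp^T-(2\beta+4p\Pi b)|p|^2,\qquad \kappa=3\beta+5p\Pi b.$$
The maximum $\beta_*$ of $\beta$ on the sphere is positive. At each maximizer $\Pi b=0$, and the second-order condition gives $2pL_vp^T\le\beta_*|p|^2$.

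Choose a regular value $a<\beta_*$ close to $\beta_*$, and put $K=\{\beta\ge a,\ |p|\le1\}$. By continuity, $\kappa>0$ on $K$ and $F$ points strictly inwards on its boundary. So $K$ is trapping, and Theorems 2.2 and 2.1 apply. □

### 3.2. Convex systems

Here inequalities are entrywise and $\mathbf 1=(1,\dots,1)^T$. The initial state need not be close to the solution.

**Theorem 3.2.** *Let $x_1\ge x^*$ and $x_1\ne x^*$. Assume that*

*a) on the box $[x^*,x_1]$, all second partial derivatives of $f$ are nonnegative and none of the vectors $\partial_j^2f$, $1\le j\le N$, vanishes;*

*b) $A^{-1}\ge0$ and $f(x_1)\ge0$;*

*c) $Y_1>0$, $Y_1f'(x_1)\le I$ and $f'(x_1)Y_1\le I$.*

*Then the orbit is regular and $q_n\asymp n$. If $N\le2$ or $B$ is of gradient type, it obeys the $3n$ law.*

**Proof.** *Step 1: convergence.* This is the classical monotonicity argument; compare [11, Section 13.3] and [9]. Put $S_n=I-A_nY_n$. Suppose that $x^*\le x_n\le x_1$, $Y_n\ge Y_1$ and $f(x_n),R_n,S_n\ge0$, as is true for $n=1$.

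Then $Y_{n+1}=Y_n(I+S_n)\ge Y_n$, so $x_{n+1}\le x_n$. Since $A\le M_n\le A_n$, Eq. (2.1) gives $T_n\ge0$. Hence $x_{n+1}\ge x^*$, $A_{n+1}\le A_n$ and $R_{n+1}\ge0$. The induction is completed by
$$S_{n+1}=S_n^2+(A_n-A_{n+1})Y_{n+1}\ge0,$$
$$f(x_{n+1})\ge f(x_n)-A_n(x_n-x_{n+1})=S_n^2f(x_n)\ge0.$$

Thus $(x_n)$ converges. From $0\le Y_1f(x_n)\le x_n-x_{n+1}$ we get $f(x_n)\to0$, and then $0\le e_n\le A^{-1}f(x_n)\to0$. Also $Y_nA\le Y_nA_n\le I$, so $Y_n\le A^{-1}$ and $(Y_n)$ converges. From $0\le Y_1S_n\le Y_{n+1}-Y_n$ we get $S_n\to0$. Hence $Y_n\to A^{-1}$ and $A^{-1}>0$.

*Step 2: uniform positivity.* By a) and induction, $e_{n+1}\ge Y_{n+1}(A_n-M_n)e_n>0$. Since $e_1\le A^{-1}f(x_1)$, we have $f(x_1)\ne0$. Therefore $x_1-x_2>0$ and $R_2\ge Y_2(A_1-A_2)>0$.

Let $\mathcal P$ consist of the nonnegative matrices in which every entry is at least $\delta$ times the sum of its column. Choose $\delta\in(0,1)$ so that $Y_1,R_2\in\mathcal P$. This set is closed under addition and under right multiplication by nonnegative matrices. By Eq. (2.1), $Y_n,R_n,T_n\in\mathcal P$ for $n\ge2$. Thus $v_n\ge\delta\mathbf1$ for $n\ge3$.

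As $L_{\mathbf1}>0$, Lemma 2.1 now gives $c>0$ and $n_0\ge3$ such that $P_n\ge cv_n\mathbf1^T$ and $Q_n\ge0$ for $n\ge n_0$.

*Step 3: growth.* Put $W_n=T_n/|e_n|$. Then
$$W_nv_n=q_nv_{n+1},\qquad W_{n+1}=(W_n+P_n)^2/q_n+Q_n. \tag{3.1}$$
If $n\ge n_0$ and $W_n\ge av_n\mathbf1^T$, then
$$W_{n+1}\ge W_n(W_n+P_n)/q_n\ge(a+c)v_{n+1}\mathbf1^T.$$
Starting from $a=0$, we obtain $q_n\ge c(n-n_0)$. Moreover $\delta W_n\mathbf1\le q_nv_{n+1}$, so $\|W_n\|=O(q_n)$.

*Step 4: rank one.* Put
$$D_n=\operatorname{diag}(v_n),\qquad Z_n=D_n^{-1}W_n,\qquad G_n=D_{n+1}^{-1}W_nD_n/q_n.$$
By Eq. (3.1), $G_n$ is row stochastic and $Z_{n+1}=G_nZ_n+O(1)$. If $c_j$ are the column sums of $W_n\in\mathcal P$, then
$$(G_n)_{ij}\ge\delta\,\frac{c_j(v_n)_j}{\sum_kc_k(v_n)_k}.$$
All rows of $G_n$ thus dominate $\delta$ times the same probability vector. Applying $G_n$ therefore multiplies the oscillation of a vector, its largest entry minus its smallest, by at most $1-\delta$.

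It follows that the columns of $Z_n$ have bounded oscillation. Hence $W_n=v_nk_n+O(1)$, where $k_n$ is the first row of $Z_n$, and $\Pi_nW_n=O(1)$. Since $v_n^TW_nv_n\ge\delta q_n$, we obtain $l_n=O(1)$ and $s_n+\|J_n\|=O(1/n)$. The orbit is regular, and Theorem 2.1 gives the rest. □

The first test problem in [8] is the Broyden tridiagonal function
$$f_i(x)=(3-2x_i)x_i-x_{i-1}-2x_{i+1}+1,\qquad 1\le i\le N,$$
where subscripts denote coordinates and $x_0=x_{N+1}=0$.

**Corollary 3.1.** *For this function and every $N$, the orbit starting at $(-\mathbf1,f'(-\mathbf1)^{-1})$ obeys the $3n$ law. Its directions $v_n$ converge, and $q_n/n$ has a positive limit.*

**Proof.** The substitution $u=-x$ replaces $f$ by $g(u)=-f(-u)$, where
$$g_i(u)=3u_i+2u_i^2-u_{i-1}-2u_{i+1}-1.$$
On $[0,1]^N$, $g_i$ is negative when $u_i=0$ and positive when $u_i=1$. By the Poincaré–Miranda theorem, $g$ has a zero in $(0,1)^N$. For $u>0$, $g'(u)$ is an irreducible, strictly diagonally dominant M-matrix, so its inverse is positive. Also $g(\mathbf1)>0$ and $g''(h,k)=4h\circ k$, where $\circ$ is the entrywise product. Thus a)–c) hold.

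For $D=\operatorname{diag}(2^i)$, the matrix $DA$ is symmetric and positive definite. In the inner product it defines, $\langle B(h,k),m\rangle=2\sum_i2^ih_ik_im_i$. So $B$ is of gradient type and the law holds.

Every limit point of $(v_n)$ is a positive rest point of $V$, hence a multiple of a nonzero solution of $Aw=2w\circ w$. The first $N-1$ equations express $w_{i+1}$ as a polynomial of degree $2^i$ in $w_1$. The last equation then has degree $2^N$. There are thus finitely many limit points, and $v_{n+1}-v_n\to0$ forces convergence. Finally, $q_n/n=3\beta_n+o(1)$ by the proof of Theorem 2.1. □

## 4. Systems that violate the $3n$ law

Let $X$ be a polynomial vector field of degree at most two on $\mathbb R^d$. Define the quadratic polynomial map
$$f_\varepsilon(t,y)=\big(t+t^2,\ y+ty+\varepsilon t^2X(y/t)\big),\qquad (t,y)\in\mathbb R\times\mathbb R^d. \tag{4.1}$$
It has the zero $x^*=0$, with $A=I$. Let $\varphi=(1,0,\dots,0)$ be the first coordinate functional. For a column vector $u=(1,z)$,
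$$B(u,u)=(1,\ z+\varepsilon X(z)). \tag{4.2}$$
On the hemisphere $\varphi v>0$, write $v=(\varphi v)(1,z)$. In this chart Eq. (1.4) becomes
$$dz/d\tau=2\varepsilon(\varphi v)X(z). \tag{4.3}$$

### 4.1. Every bounded quadratic trajectory occurs

**Theorem 4.1.** *Let $z:[0,\infty)\to\mathbb R^d$ be a bounded solution of $z'=X(z)$. For all sufficiently small $\varepsilon,t_1>0$ there is $z_1$, with $|z_1-z(0)|\le2$, such that the orbit for $f_\varepsilon$ starting at*
$$x_1=t_1(1,z_1),\qquad Y_1=f_\varepsilon'(x_1)^{-1}$$
*is regular and has the form $x_n=t_n(1,z_n)$, where*
$$t_{n+1}=(3n+O(\log n))\,t_n^2,\qquad z_n=z\Big(\frac{2\varepsilon}{3}\log n\Big)+O(n^{-1/2}).$$

**Proof.** Put $r=\sup|z(\tau)|+3$, and let $z_1$ range over the ball $|z_1-z(0)|\le2$. The constants below depend only on $X$ and $r$. In particular, those of Lemmas 2.1 and 2.2 are uniform for $0\le\varepsilon\le1$. Since $\omega=0$ and $T_1=Y_1L_{x_1}$, we have $\eta_n=O(t_12^{-n})$.

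*Step 1: the first coordinate.* The first rows of $A_n$, $Y_n$ and $T_n$ are multiples of $\varphi$. Thus $(t_n)$ is the scalar orbit for $t+t^2$. For $\rho_n=t_{n+1}/t_n^2$, the scalar case of Lemma 2.1 gives inductively $t_n>0$, $\rho_n\ge n/2$ and
$$\rho_1=\frac1{1+2t_1},\qquad \rho_{n+1}=\rho_n+3+\frac1{\rho_n}+O(t_12^{-n}).$$
Hence $\rho_n=3n+O(\log(n+1))$. Every $z_n$ is defined and depends continuously on $z_1$.

*Step 2: finitely many iterations.* Put $u=(1,z_1)$ and $E=u\varphi$. For $\varepsilon=0$ we have $L_u=E+\frac12(I-E)$. Induction in Eq. (2.2) shows that, for fixed $n$ and uniformly in $z_1$,
$$z_n\to z_1,\qquad T_n/t_n\to\rho_n^0E+d_n(I-E)\qquad\text{as }(\varepsilon,t_1)\to0.$$
Here $\rho_1^0=1$, $d_1=\frac12$, and
$$\rho_{n+1}^0=\rho_n^0+3+1/\rho_n^0,\qquad d_{n+1}=(d_n+\tfrac12)^2/\rho_n^0+\tfrac12.$$
We have $0<d_n\le3/2$ and $\rho_n^0\ge3n-2$. The limit of $J_n$ is $d_n\Pi/\rho_n^0$. Thus, for each fixed $n\ge2$, we have $\lambda_n>0$ and $\|J_n\|<1/n$ once $\varepsilon,t_1$ are small.

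*Step 3: later iterations.* The identity $\varphi T_n=\rho_nt_n\varphi$ reads
$$(\varphi v_n)l_n+\varphi J_n=(\rho_nt_n/\lambda_n)\varphi.$$
Suppose that $|z_n|\le r$, $\lambda_n>0$ and $\|J_n\|\le1$. Applying the identity to $v_n$ gives $\rho_nt_n/\lambda_n=1+O(\|J_n\|)$. It follows that $\xi_n$ lies in a fixed compact set $K$, and that
$$s_n\,\varphi v_n=\frac{1+O(\|J_n\|)}{\rho_n},\qquad s_n\le\frac{C_1}n. \tag{4.4}$$

Put $C_0=1+2C_1\max\|H\|$, where the maximum is over $K$ and $0\le\varepsilon\le1$. If also $\|J_n\|\le C_0/n$ and $n$ is large, Lemma 2.2 and Eq. (2.7) give
$$\lambda_{n+1}>0,\qquad \Delta_{n+1}=O(n^{-2}),\qquad J_{n+1}=s_nH(\xi_n)+O(n^{-2}).$$
In particular, $\|J_{n+1}\|\le C_0/(n+1)$.

Fix a large $m$. For small $\varepsilon,t_1$, Step 2 starts this induction at the index $m-1$. Eqs. (2.5), (4.3) and (4.4) then give
$$z_{n+1}=z_n+\frac{2\varepsilon}{3n}X(z_n)+O\Big(\frac{\log n}{n^2}\Big) \tag{4.5}$$
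for $n\ge m$, as long as $|z_m|,\dots,|z_n|\le r$. The implied constant is independent of $m$.

*Step 4: the choice of $z_1$.* We use Ważewski's retraction argument. The sequence $\bar z_n=z(\frac{2\varepsilon}3\log n)$ also satisfies Eq. (4.5). Put $w_n=(n/m)^{1/2}(z_n-\bar z_n)$. If $|w_m|,\dots,|w_n|\le1$, subtraction gives
$$w_{n+1}-w_n=\frac1n\Big(\frac{w_n}2+g_n\Big),\qquad |g_n|\le C\Big(\varepsilon+\frac{\log m}m\Big).$$
Choose first $m\ge4$ and then the bounds on $\varepsilon,t_1$, so that $|g_n|\le1/8$ and $|w_m-(z_1-z(0))|<1$.

Join the points $w_m,w_{m+1},\dots$ by segments. Under the preceding condition, $|w_{n+1}-w_n|<1/4$. At any point $p$ of this segment with $|p|=1$,
$$n\langle p,w_{n+1}-w_n\rangle\ge\tfrac38-\tfrac18>0.$$
So the path crosses the unit sphere strictly outwards when it first meets it.

Suppose that for every $z_1$ some $w_n$, $n\ge m$, has norm at least one. Send $z_1$ to $w_m/|w_m|$ if $|w_m|\ge1$, and otherwise to the first point of its path on the sphere. Strict crossing makes this a continuous map from the ball $|z_1-z(0)|\le2$ to the unit sphere. On the boundary it is homotopic to $z_1\mapsto(z_1-z(0))/2$, contrary to the no-retraction theorem.

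Hence some $z_1$ has $|w_n|<1$ for all $n\ge m$. This is the required estimate, and Step 3 shows that the orbit is regular. □

**Remark 4.1.** By Theorem 2.1 iii), this orbit obeys the $3n$ law if and only if $X(z(\tau))\to0$. Take for $z$ a solution that is dense in the Lorenz attractor [13]. Then $f_\varepsilon$ is a quadratic map of $\mathbb R^4$, the iterates converge to a simple zero, and the limit set of their slopes $z_n$ is the whole Lorenz attractor.

### 4.2. Failure on open sets

**Theorem 4.2.** *For every $N\ge3$ there is a nonempty open set $\mathcal B$ of symmetric bilinear maps with the following property. For every $f$ with $B\in\mathcal B$, the orbits from a nonempty open set of initial states are regular and satisfy $q_n\asymp n$, but have no limiting direction and violate the $3n$ law.*

**Proof.** Let $d=N-1$, write $z=(\zeta_1,\dots,\zeta_d)$, and take
$$X(z)=\big(1-\zeta_1^2-\zeta_2^2-\zeta_2(2-\zeta_1),\ \zeta_1(2-\zeta_1),\ -\zeta_3,\dots,-\zeta_d\big).$$
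The planar part belongs to Qin's classical family with a circular limit cycle. Indeed, $h=\zeta_1^2+\zeta_2^2-1$ satisfies $h'=-2\zeta_1h$, and the angular velocity on the unit circle $\Gamma$ is $2-\cos\vartheta$. Since
$$\int_0^{2\pi}\frac{-2\cos\vartheta}{2-\cos\vartheta}\,d\vartheta<0,$$
the cycle $\Gamma$ is exponentially attracting.

Consider the field $F$ for the map in Eq. (4.1). On the part of $\Sigma$ where $\varphi v>0$, use coordinates $(z,p)$ defined by $\hat l:=(\varphi v)l=(1-pz,\ p)$. Change time by $d\sigma=(\varphi v)\,d\tau$.

With $u=(1,z)$ we have $d\hat l/d\sigma=2\hat lL_u-c\hat l$ for a scalar $c$. Differentiating $\hat lu=1$ gives $c=2+4\varepsilon pX(z)$. By Eq. (4.2), $2L_u(0,k)=(0,\ k+\varepsilon X'(z)k)$. Therefore
$$\frac{dz}{d\sigma}=2\varepsilon X(z),\qquad \frac{dp}{d\sigma}=-p+\varepsilon pX'(z)-4\varepsilon(pX(z))p.$$
For small $\varepsilon>0$, the set $\Gamma\times\{0\}$ is an exponentially attracting periodic orbit. On it $V\neq0$, $\alpha=\varphi v$, and $\frac d{d\tau}\log(\varphi v)=2\alpha-2\beta$. Hence
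$$\kappa-\frac d{d\tau}\log(\varphi v)=3\varphi v>0.$$
The left side has a positive lower bound near the cycle, where $\log(\varphi v)$ is bounded. A small compact neighbourhood $K$ of the cycle therefore satisfies Eq. (2.9) for large $\theta$, and we can choose $K'$ with $V\ne0$ on $K'$.

All these properties persist for nearby $B$. Theorem 2.2 supplies an open set of initial states whose orbits are regular, with $q_n\asymp n$ and $\liminf|V(v_n)|>0$. Parts iii) and iv) of Theorem 2.1 complete the proof. □

## 5. Conclusions

Classical Newton's method changes the error direction by the map $v\mapsto B(v,v)/|B(v,v)|$, to leading order and away from zeros of $B(v,v)$. On regular orbits, the inverse-free method follows instead the flow generated by the same quadratic map. Among regular orbits with $q_n\asymp n$, the $3n$ law holds exactly when this motion comes to rest. It always does so in the plane and for gradient type, and from dimension three it can fail on open sets.

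These results concern exact arithmetic, and the motion is too slow to be followed for long in ordinary floating-point computation. We have not shown that almost every convergent orbit is regular. In particular, Theorem 2.2 does not cover initial residuals with a dominant pair of complex eigenvalues, or flows with no trapping set.
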